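\documentclass{article}

\usepackage{vmargin}
\setpapersize{A4}
\usepackage{amssymb,amsfonts,amsmath,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf On the optimality of the Veronese lifting for robust\\ subspace estimation and regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A saturated loss for robust subspace estimation in $\R^d$ can be minimized exactly by lifting the data to a space where every inlier set is cut out by a hyperplane, and then enumerating hyperplanes. The dimension of this space sets the exponent of the running time. Lauer (2018) uses the Veronese map, in dimension $d(d+1)/2+1$. We show that exactly one dimension can be saved. For all sufficiently large $d$ and every subspace dimension, the smallest possible dimension is $d(d+1)/2$, even if the lifting is arbitrary and chosen after seeing the data. For regression, it is $(d+1)(d+2)/2$. This determines the sign-rank of these inlier sets exactly, including in cases where their VC dimension is only linear in $d$. For analytic liftings fixed in advance, we also show that using several vectors per data point does not help, except for lines and hyperplanes. All the bounds are unconditional.
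\end{abstract}

\section{Introduction}
\label{sec:intro}

A saturated loss charges a constant for every error above a threshold $\epsilon$, which protects the estimate from outliers but makes the optimization nonconvex. \citet{Lauer18} minimizes such losses exactly by searching for the set of inliers, i.e., of points with error below $\epsilon$. The $N$ data points are lifted to vectors of $\R^m$ so that every inlier set becomes a linear classification. These classifications are then listed by running through the $\binom{N}{m-1}$ hyperplanes spanned by the lifted points. For subspaces of dimension $d_s$ in $\R^d$, the Veronese map gives $m=D+1$ with $D=d(d+1)/2$, and hence $\O(N^D)$ subproblems.

This dimension looks wasteful. It does not depend on $d_s$, whereas the number of inlier sets is $\O(N^{d_s(d-d_s)})$ by the standard bounds on sign patterns \citep{Basu06}. For a line or a hyperplane, the model has $d-1$ parameters and the inlier sets have VC dimension $\O(d)$. For regression, \citet{Lauer18} does reach $m=d+1$, by representing each point with two vectors. Moreover, the algorithm only uses signs on a finite data set. The lifting therefore need not be polynomial or continuous, and it could be tailored to the data.

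In this paper, we find out how much can be gained from a better lifting. A simple change lowers $m$ from $D+1$ to $D$. Our main result, Theorem~\ref{thm:main}, is that for all large $d$ and all $d_s$ some data set has no lifting of dimension $D-1$. It also shows that regression with one vector per point needs dimension exactly $(d+1)(d+2)/2$, so that the duplication of points in \citet{Lauer18} is essential. Theorem~\ref{thm:copies} shows that duplication does not help for $2\le d_s\le d-2$, in any dimension, when the lifting is given by fixed analytic maps. These are limits of the reduction to linear classification. They do not apply to algorithms that work with nonlinear arrangements, such as the one of \citet{Fomin19} for PCA with outliers.

Liftings are known in computational geometry as linearizations \citep{Yao85}. The smallest linearization of a given polynomial can be found by linear algebra \citep{Agarwal94}, but this gives no lower bound when only the signs must be preserved. The relevant quantity is then the sign-rank \citep{Paturi86,BenDavid02}. Its known lower bounds come from the VC dimension, from monochromatic rectangles, from the margin argument of \citet{Forster02} and from topology; see \citet{Hatami22} and \citet{Frick26}. The closest work is that of \citet{Bun26}, who improved on \citet{Bun19} by showing that intersections of two halfspaces can have sign-rank exponential in the dimension. For regression the two halfspaces are parallel and the sign-rank is at most quadratic. We are not aware of an earlier quadratic lower bound in this case, nor of an exact value for subspaces.

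Our proof starts from Forster's normalization and passes to a continuum of models. As in \citet{Bun26}, and in the polynomial method of \citet{Razborov10}, we use the fact that a certain average of the representation is very smooth. The new step is to turn this smoothness into a differentiable representation of no larger dimension. Its dimension can then be bounded without loss by counting derivatives at a point, as one does with osculating spaces in projective differential geometry \citep{Griffiths79}. The average in question is a Radon transform, a tool also used for communication lower bounds by \citet{Klartag11}.

\paragraph{Notation} Boldface denotes vectors and matrices, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For an orthogonal projector $\g\Pi$, we set $\g\Pi^\perp=\g I-\g\Pi$. The function $\sign$ takes values in $\{-1,0,1\}$. We write $W^{J,2}_{\rm loc}$ for the functions whose weak derivatives up to order $J$ are locally square integrable, and ``a.e.'' for almost every or almost everywhere.

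\paragraph{Paper organization} Liftings are defined in Section~\ref{sec:pb}, which also contains the upper bounds. The matching lower bounds are the subject of Section~\ref{sec:exact}. Section~\ref{sec:copies} treats several vectors per point, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem formulation}
\label{sec:pb}

In subspace estimation, a data point is a vector $\g x\in\R^d$, a model is a linear subspace $L$ of dimension $d_s\in\{1,\dots,d-1\}$, and the error is $\dist(\g x,L)$. In regression, a data point is a pair $(\g x,y)\in\R^d\times\R$, a model is a vector $\g w\in\R^d$, and the error is $|y-\g w^T\g x|$. A point is an inlier if its error is less than $\epsilon$, and an outlier if its error is greater than $\epsilon$.

\begin{definition}[Lifting]\label{def:lifting}
A lifting of dimension $m$ of a data set of $N$ points is a list $\g\phi_1,\dots,\g\phi_N\in\R^m$ such that, for every model, some $\g h\in\R^m$ satisfies $\g h^T\g\phi_i<0$ for all inliers $i$ and $\g h^T\g\phi_i>0$ for all outliers $i$.\footnote{Nothing is required of points with error exactly $\epsilon$. Allowing $\g h^T\g\phi_i=0$ for outliers would save at most one dimension, since an additional constant coordinate restores strictness.}
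\end{definition}

Each $\g\phi_i$ may depend on the whole data set, and the cost of computing it is ignored.

\begin{problem}[Smallest lifting]\label{pb:lifting}
Find the smallest $m$ such that every finite data set has a lifting of dimension $m$. This number is denoted by $m^S(d,d_s)$ for subspace estimation and by $m^R(d)$ for regression.
\end{problem}

\begin{lemma}\label{lem:upper}
We have $m^S(d,d_s)\le D=d(d+1)/2$ and $m^R(d)\le(d+1)(d+2)/2$.
\end{lemma}
\begin{proof}
If $\g\Pi_L$ is the projector onto $L$, then
\begin{equation}\label{eq:upper}
\dist(\g x,L)^2-\epsilon^2=\tr\left[\g\Pi_L^\perp\left(\g x\g x^T-\frac{\epsilon^2}{d-d_s}\g I\right)\right],
\end{equation}
which is an inner product in the $D$-dimensional space of symmetric matrices. For regression, $(y-\g w^T\g x)^2-\epsilon^2$ is a polynomial of degree at most two in $\g w$, and we lift $(\g x,y)$ to its vector of coefficients.
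\end{proof}

For generic data, the matrices lifted by~\eqref{eq:upper} are in general position. Algorithm~2 of \citet{Lauer18} can be run on them and solves $\O(N^{D-1})$ subproblems instead of $\O(N^D)$.

Rescaling the data shows that Problem~\ref{pb:lifting} does not depend on $\epsilon$, so we take $\epsilon=1$ from now on. The lower bounds are easier to state for a general kernel.

\begin{definition}[Sign-rank]
The sign-rank of $K:\mathcal X\times\mathcal Y\to\R$ is the smallest $m$ such that, for all finite $\mathcal X_0\subseteq\mathcal X$ and $\mathcal Y_0\subseteq\mathcal Y$, there are maps $\g a:\mathcal X_0\to\R^m$ and $\g\psi:\mathcal Y_0\to\R^m$ with $K(x,y)\,\g a(x)^T\g\psi(y)>0$ whenever $K(x,y)\ne0$.
\end{definition}

\section{Exact dimension of data-dependent liftings}
\label{sec:exact}

We now show that Lemma~\ref{lem:upper} is tight for large $d$. Section~\ref{sec:kernels} reduces the problem to two explicit kernels. Sections~\ref{sec:measurable} and~\ref{sec:smooth} turn a sequence of finite liftings into a measurable representation and then into a differentiable one. Section~\ref{sec:count} bounds its dimension. Besides textbook analysis, we rely on two published results.

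\begin{proposition}[\citealp{Forster02}]\label{prop:forster}
Let $N\ge m$ and let any $m$ of the vectors $\g\psi_1,\dots,\g\psi_N\in\R^m$ be linearly independent. Then there is an invertible matrix $\g T$ such that the vectors $\g\psi_i'=\g T\g\psi_i/\|\g T\g\psi_i\|$ satisfy $\frac1N\sum_i\g\psi_i'\g\psi_i'^T=\frac1m\g I$.
\end{proposition}

\begin{proposition}[\citealp{Calderon61}; see \citealp{Ziemer89}, Section~3.10]\label{prop:lusin}
Let $X\subseteq\R^r$ be open, let $f\in W^{J,2}_{\rm loc}(X)$ and let $E\subseteq X$ have positive measure. Then there are a $C^J$ function $\tilde f$ and a subset of $E$ of positive measure on which $f$ and $\tilde f$ agree, together with their derivatives up to order $J$.
\end{proposition}

Two elementary facts will be used several times.

\begin{lemma}\label{lem:basic}
Let $E$ be a set of positive measure in an open subset of $\R^r$.
\begin{itemize}
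\item[i)] If a $C^j$ function vanishes a.e.\ on $E$, then so do its derivatives up to order $j$.
\item[ii)] Let $\g H$ be a $C^j$ matrix function with a nontrivial kernel at every point of $E$. Then there are $E_1\subseteq E$ of positive measure and nowhere vanishing $C^j$ vector functions, defined on an open set containing $E_1$, that form a basis of $\ker\g H$ at every point of $E_1$.
\end{itemize}
\end{lemma}
\begin{proof}
For i), the set $\{f=0,\nabla f\ne0\}$ is a $C^1$ hypersurface and hence is null. Induction on $j$ gives the claim. For ii), choose $E_1$ on which the rank is constant and a fixed minor of that size is nonzero, and apply Cramer's rule on the open set where this minor is nonzero.
\end{proof}

\subsection{Reduction to two kernels}
\label{sec:kernels}

Both kernels are built from a function of the form
\begin{equation}\label{eq:P}
P(\chi,\xi)=s+\Theta(u,\omega)-\sigma,\qquad\chi=(u,s),\quad\xi=(\omega,\sigma),\quad s,\sigma\in\R .
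\end{equation}
Here $\chi$ will encode a data point and $\xi$ a model. Below, $\g z$ and $\g p$ are vectors of $\R^n$.

\begin{itemize}
\item[(S)] \emph{Slabs.} We take $u=\g z$, $\omega=\g p$ and $\Theta=\g z^T\g p$. The kernel is $K((\chi,\delta),\xi)=P(P+\delta)$, where $\delta>0$ is part of the first argument.
\item[(Q)] \emph{Quadrics.} Let $2\le d_s\le n$ and let $\Gr$ be the manifold of orthogonal projectors of rank $d_s-1$ in $\R^n$. We take $u=(t,\g z)$ with $t>0$, $\omega=(\g\Pi,\g p)$ with $\g\Pi\in\Gr$, and
\begin{equation}\label{eq:theta}
\Theta=-\frac1t\|\g\Pi(\g z-\g p)\|^2+2\g z^T\g\Pi^\perp\g p+t\|\g\Pi^\perp\g p\|^2 .
\end{equation}
The kernel is $K=P$.
\end{itemize}

\begin{lemma}\label{lem:reduction}
In case (S), the sign-rank of $K$ is at most each of $m^R(n+1)$, $m^S(n+2,n+1)$ and $m^S(n+2,1)$. In case (Q), it is at most $m^S(n+2,d_s)$.
\end{lemma}
\begin{proof}
We map the first argument of $K$ to a data point and the second to a model, using a parameter $\tau>0$. It suffices that, whenever $K\ne0$, the squared error minus one has the sign of $K$ for all small $\tau$, or always has the opposite sign. Indeed, a single $\tau$ then works for any finite submatrix.

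\emph{Case (S).} Note that $(2P/\delta+1)^2-1=4K/\delta^2$. For regression, take $\g w=(\g p,\sigma)$, $\g x=\frac2\delta(-\g z,1)$ and $y=2s/\delta+1$, so that $y-\g w^T\g x=2P/\delta+1$.

For hyperplanes, let $\g b$ be the unit vector proportional to $(\tau\g p,\tau\sigma,1)$, let $L=\g b^\perp$ and let $\g x=\frac2\delta(\g z/\tau,-1/\tau,s+\delta/2)$. Then $\g b^T\g x\to2P/\delta+1$ as $\tau\to0$.

For lines, keep $\g b$ and $\g x$, and use $L=\R\g b$ and the data point $\beta\g x$ with $\beta=(\|\g x\|^2-1)^{-1/2}$. Then $\dist(\beta\g x,L)^2-1=-\beta^2((\g b^T\g x)^2-1)$.

\emph{Case (Q).} In $\R\times\R^n\times\R$, take the data point
\[
\g x=\left(t,\ \tau\g z,\ 1+\tfrac{\tau^2}{2}(ts-\|\g z\|^2)\right).
\]
Split the space orthogonally into $\R\times\operatorname{range}\g\Pi$ and $\ker\g\Pi\times\R$, and write $\g x=(\g x',\g x'')$ accordingly. Let $L$ be the graph of the linear map
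\[
\g W(\alpha,\g\zeta)=\left(-\tau\alpha\g\Pi^\perp\g p,\ \tfrac{\tau^2}{2}\alpha\sigma-\tau\g p^T\g\zeta\right)
\]
from the first factor to the second. Then $\dim L=d_s$ and $\dist(\g x,L)^2=\g r^T(\g I+\g W\g W^T)^{-1}\g r$, where
\[
\g r=\g x''-\g W\g x'=\left(\tau\g\Pi^\perp(\g z+t\g p),\ 1+\tfrac{\tau^2}{2}\left[t(s-\sigma)-\|\g z\|^2+2\g p^T\g\Pi\g z\right]\right).
\]
Since $\g W=\O(\tau)$ and $\|\g W^T\g r\|^2=\tau^2\|\g\Pi\g p\|^2+\O(\tau^4)$, we obtain
\[
\dist(\g x,L)^2=\|\g r\|^2-\|\g W^T\g r\|^2+\O(\tau^4)=1+\tau^2\,t\,P(\chi,\xi)+\O(\tau^4).\qedhere
\]
\end{proof}

It remains to prove that both kernels have sign-rank at least $\binom{n+3}{2}$ for large $n$. Restricting the arguments cannot increase the sign-rank, so we restrict $u$ to an open set $U$ and $\omega$ to a compact set $\Omega$, as follows. In both cases, $\g z\in(-1,1)^n$ and $\g p\in[-1,1]^n$. In case (Q), we also require $t\in(1-\eta,1)$ and $\|\g\Pi-\g\Pi_0\|\le\eta$ for a fixed diagonal $\g\Pi_0\in\Gr$. The number $\eta\in(0,1/2)$ is so small that replacing $(t,\g\Pi)$ by $(1,\g\Pi_0)$ changes $\Theta$ by at most $1$.

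Let $\nu$ be the uniform probability measure on $\Omega$. We set $X=U\times\R$ and $\Xi=\Omega\times[0,1]$, and let $\mu$ be the product of $\nu$ and the Lebesgue measure on $[0,1]$.

In case (S), and in case (Q) at $(t,\g\Pi)=(1,\g\Pi_0)$, the function $\Theta$ is a sum of $n$ terms. The $i$th term depends only on $(z_i,p_i)$ and lies in an interval of length $4$. Let $-c(u)$ be the mean of this sum over $\g p$. Hoeffding's inequality gives
\begin{equation}\label{eq:hoeffding}
\forall u\in U,\qquad\nu\{\omega:|\Theta(u,\omega)+c(u)|>n/25+1\}\le2e^{-n/5000}.
\end{equation}

\subsection{A measurable representation}
\label{sec:measurable}

Finite liftings may oscillate or degenerate as the data set grows. Forster's normalization ensures that a nonzero limit survives.

\begin{lemma}\label{lem:limit}
Suppose that $K$ has sign-rank at most $m$. Then there is a Borel map $\g\psi:\Xi\to\R^m$ with $\|\g\psi\|\le1$ and the following property. For every first argument $x$ of $K$, some vector $\g a$ in the compact set
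\[
\A=\left\{\g a\in\R^m:\ \|\g a\|=1,\ \int|\g a^T\g\psi|\,d\mu\ge\frac1m\right\}
\]
satisfies $K(x,\xi)\,\g a^T\g\psi(\xi)\ge0$ for $\mu$-a.e.\ $\xi$.
\end{lemma}
\begin{proof}
Let $(x_j)$ be a dense sequence of first arguments. Each $K(x_j,\cdot)$ is continuous and vanishes only on a $\mu$-null set. By independent sampling, there is a sequence $(\xi_i)$ in $\Xi$ whose empirical measures converge weakly to $\mu$ and such that all $K(x_j,\xi_i)$ are nonzero.

For $N\ge m$, choose vectors with $K(x_j,\xi_i)\,\g a_{Nj}^T\g\psi_{Ni}>0$ for $i,j\le N$. After a small perturbation, Proposition~\ref{prop:forster} applies to the $\g\psi_{Ni}$. We transform them by $\g T$, transform the $\g a_{Nj}$ by $\g T^{-T}$, and normalize all vectors. The signs are unchanged, and
\begin{equation}\label{eq:margin}
\frac1N\sum_{i\le N}\sign(K(x_j,\xi_i))\,\g a_{Nj}^T\g\psi_{Ni}\ \ge\ \frac1N\sum_{i\le N}(\g a_{Nj}^T\g\psi_{Ni})^2=\frac1m .
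\end{equation}

Consider the vector measure with mass $\g\psi_{Ni}/N$ at each $\xi_i$, $i\le N$. Along a subsequence, these measures converge weakly and $\g a_{Nj}\to\g a_j$ for every $j$. Their total variations are the empirical measures. Hence the limit has a density $\g\psi$ with respect to $\mu$, with $\|\g\psi\|\le1$, and the convergence extends to bounded test functions that are continuous $\mu$-a.e.

Testing against $g\cdot\sign K(x_j,\cdot)$ for continuous $g\ge0$ shows that $K(x_j,\cdot)\,\g a_j^T\g\psi\ge0$ a.e. Taking $g=1$ and using~\eqref{eq:margin} gives $\g a_j\in\A$. For an arbitrary $x$, take a limit point of the $\g a_j$ along a subsequence $x_j\to x$.
\end{proof}

We extend $\g\psi$ by zero to $\Omega\times\R$, which preserves the sign conditions.

\subsection{A differentiable representation}
\label{sec:smooth}

For a bounded Borel function $g$ vanishing outside $\Xi$, we define its average over the hypersurface $P(\chi,\cdot)=0$ by
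\[
(Rg)(u,s)=\int_\Omega g\big(\omega,s+\Theta(u,\omega)\big)\,d\nu(\omega).
\]
Set $J=\lfloor n/2\rfloor$, with $n\ge 300$, and let $\E_u$ denote the average over $U$.

\begin{lemma}\label{lem:radon}
We have $Rg\in W^{J,2}_{\rm loc}(X)$ and, for $j\le J$,
\begin{equation}\label{eq:radon}
\E_u\int_\R|\partial_s^jRg|^2\,ds\le4^j\int g^2\,d\mu .
\end{equation}
\end{lemma}
\begin{proof}
Taking Fourier transforms in $s$ and $\sigma$ gives
\[
\widehat{Rg}(u,\lambda)=\int_\Omega\hat g(\omega,\lambda)\,e^{i\lambda\Theta(u,\omega)}\,d\nu(\omega).
\]
In case (Q), first fix $t$ and $\g\Pi$. In both cases, $\Theta$ is then the sum of $\g z^T\g A\g p$, a function of $\g z$ and a function of $\g p$. Here $\g A=\g I$ or $\g A=2\g\Pi/t+2\g\Pi^\perp$, so $\det\g A\ge1$.

Consider the integral operator with kernel $e^{i\lambda\Theta}$ between the $L^2$ spaces of the two cubes, with their uniform probability measures. Its norm is at most $1$. By Plancherel's theorem in $\R^n$, its squared norm is also at most $(\pi/(2|\lambda|))^n$. Averaging over $t$ and $\g\Pi$ with Jensen's inequality yields
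\[
\E_u|\widehat{Rg}(u,\lambda)|^2\le\min\{1,(2/|\lambda|)^n\}\int_\Omega|\hat g(\omega,\lambda)|^2\,d\nu(\omega).
\]
For $2j\le n$, we have $|\lambda|^{2j}\min\{1,(2/|\lambda|)^n\}\le4^j$, and integrating over $\lambda$ proves~\eqref{eq:radon}.

For the other derivatives, write $\Theta$ as a finite sum $\sum_l\alpha_l(u)\beta_l(\omega)$ with $\alpha_l$ smooth and $\beta_l$ bounded. Then
\[
\partial_{u_i}Rg=\sum_l(\partial_{u_i}\alpha_l)\,\partial_sR(\beta_lg)
\]
in the sense of distributions, as is seen by mollifying $g$ in $\sigma$. By induction, every derivative of $Rg$ of order at most $J$ is a finite combination, with smooth coefficients, of functions covered by~\eqref{eq:radon}.
\end{proof}

We apply $R$ entrywise to define the positive semidefinite matrix $\g M=R(\g\psi\g\psi^T)$. For any $\g b\in\R^m$,
\begin{equation}\label{eq:kernel}
\g M(u,s)\g b=\g 0\quad\Longleftrightarrow\quad\g b^T\g\psi\big(\omega,s+\Theta(u,\omega)\big)=0\ \text{ for a.e.\ }\omega .
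\end{equation}
By~\eqref{eq:radon}, for a.e.\ $u$, the function $\g M(u,\cdot)$ agrees a.e.\ with a $C^{J-1}$ function whose derivatives represent the weak derivatives $\partial_s^j\g M$.

The next two lemmas show that $\g M\g a$ has a zero for some $\g a\in\A$, but not a zero of very high order.

\begin{lemma}\label{lem:zero}
For a.e.\ $\chi\in X$, some $\g a\in\A$ satisfies $\g M(\chi)\g a=\g 0$. In case (S), it can be chosen so that $\partial_s\g M(\chi)\g a=\g 0$ as well.
\end{lemma}
\begin{proof}
Call $(u,s)$ regular if, for a.e.\ $\omega$, the number $s+\Theta(u,\omega)$ is a Lebesgue point of $\g\psi(\omega,\cdot)$. By Fubini's theorem, for every $u$ this holds for a.e.\ $s$. A function that is a.e.\ nonnegative just to one side of a Lebesgue point, and a.e.\ nonpositive just to the other, vanishes at that point.

In case (Q), the kernel changes sign at $\sigma=s+\Theta$. Thus, for regular $\chi$, the vector of Lemma~\ref{lem:limit} satisfies~\eqref{eq:kernel}.

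In case (S), the kernel changes sign at $\sigma=s+\Theta$ and at $\sigma=s+\delta+\Theta$. If $(u,s)$ and $(u,s+\delta)$ are regular, we get $\g a_\delta\in\A$ with
\[
\g M(u,s)\g a_\delta=\g 0\qquad\text{and}\qquad\delta^{-1}\big[\g M(u,s+\delta)-\g M(u,s)\big]\g a_\delta=\g 0 .
\]
For a.e.\ $(u,s)$, we can let $\delta\to0$ through such values while $\g M(u,\cdot)$ agrees with its $C^1$ version at $s$ and $s+\delta$. Any limit point of the $\g a_\delta$ is as required.
\end{proof}

\begin{lemma}\label{lem:nonflat}
There is an absolute constant $n_0$ such that the following holds if $n\ge n_0$ and $m\le n^2$. For all $\chi$ in a set of positive measure, no $\g a\in\A$ satisfies $\partial_s^j\g M(\chi)\g a=\g 0$ for all $j\le J-2$.
\end{lemma}
\begin{proof}
Summing~\eqref{eq:radon} over the entries gives $\E_u\int\|\partial_s^{J-1}\g M\|^2ds\le4^{J-1}$. Hence the integral is at most $4^J$ on a set of $u$ of positive measure. Take such a $u$, use the $C^{J-1}$ version of $\g M(u,\cdot)$, and take $s_0$ with $|s_0-c(u)|\le1$.

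Suppose that $\g a\in\A$ satisfies all the equations at $(u,s_0)$, and let $\varphi(s)=\g a^T\g M(u,s)\g a$. Then
\begin{equation}\label{eq:mass}
\int_\R\varphi\,ds=\int(\g a^T\g\psi)^2\,d\mu\ge m^{-2}\ge n^{-4}.
\end{equation}
Let $r=n/20$. For $|s-s_0|\le r$, Taylor's formula with integral remainder and the Cauchy--Schwarz inequality give $|\varphi(s)|\le2^Jr^{J-3/2}/(J-2)!$. Therefore
\[
\int_{|s-s_0|\le r}\varphi\,ds\le8r^{3/2}\left(\frac{2er}{J-2}\right)^{J-2}\le8r^{3/2}\,(0.6)^{J-2}.
\]
Outside this interval, $\|\g\psi\|\le1$ and~\eqref{eq:hoeffding} give
\[
\int_{|s-s_0|>r}\varphi\,ds\le\mu\{|\sigma-\Theta-s_0|>r\}\le\nu\{|\Theta+c(u)|>r-2\}\le2e^{-n/5000}.
\]
Both contributions are exponentially small in $n$, which contradicts~\eqref{eq:mass} for large $n$.
\end{proof}

\begin{definition}[Order of vanishing]\label{def:order}
Let $P$ be smooth near $\chi_0$, with $P(\chi_0)=0$ and $\nabla P(\chi_0)\ne\g 0$. A function $f$ vanishes to order $k$ along $P$ at $\chi_0$ if $f=P^kg+o(\|\chi-\chi_0\|^{k+1})$ for some smooth $g$ with $g(\chi_0)\ne0$.
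\end{definition}

Given $\chi_0=(u_0,s_0)$ and $\omega$, we write $P_\omega=P(\cdot,(\omega,s_0+\Theta(u_0,\omega)))$ for the function of the family~\eqref{eq:P} that vanishes at $\chi_0$.

\begin{proposition}\label{prop:smooth}
Suppose that $n\ge n_0$ and that $K$ has sign-rank at most $m\le n^2$. Then there are an integer $k\ge1$, a set $E\subseteq X$ of positive measure, and a nowhere vanishing $C^{k+1}$ map $\g a$ from an open set containing $E$ to $\R^m$, such that the space $V=\{\g b^T\g a:\g b\in\R^m\}$ has the following property. For each $\chi_0\in E$, there is a set of $\omega$ of positive measure for which some element of $V$ vanishes to order $k$ along $P_\omega$ at $\chi_0$. In case (S), $k\ge2$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:lusin}, there is a set $E_1$ of positive measure on which Lemmas~\ref{lem:zero} and~\ref{lem:nonflat} apply and on which $\g M$ agrees, with its derivatives, with a $C^J$ function $\tilde{\g M}$. Let $\g H=\tilde{\g M}$ in case (Q), and let $\g H$ be $\tilde{\g M}$ stacked on $\partial_s\tilde{\g M}$ in case (S). On $E_1$, the kernel of $\g H$ contains a vector of $\A$. After shrinking $E_1$, Lemma~\ref{lem:basic}~ii) gives nowhere vanishing $C^{J-1}$ maps $\g a_1,\g a_2,\dots$ that form a basis of this kernel on $E_1$.

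\emph{Choice of $k$.} Consider the statement
\begin{equation}\label{eq:Z}
\tilde{\g M}\,\partial_s^j\g a_i=\g 0\quad\text{a.e.\ on $E_1$, for all $i$.}
\end{equation}
It holds for $j=0$. By Lemma~\ref{lem:basic}~i), we may differentiate identities that hold a.e.\ on $E_1$. In case (S), differentiating $\tilde{\g M}\g a_i=\g 0$ shows that~\eqref{eq:Z} also holds for $j=1$.

Suppose that it holds for all $j\le J-2$. The product rule and induction on $l$ give $(\partial_s^l\tilde{\g M})(\partial_s^j\g a_i)=\g 0$ a.e.\ on $E_1$ whenever $l+j\le J-2$. Taking $j=0$, all the $\partial_s^l\g M$ with $l\le J-2$ vanish on $\ker\g H$, which contradicts Lemma~\ref{lem:nonflat}.

Thus~\eqref{eq:Z} fails for a first index $k\le J-2$. Choose $\g a=\g a_i$ and $E\subseteq E_1$ of positive measure with $\g M\partial_s^k\g a\ne\g 0$ on $E$.

\emph{Order of vanishing.} Let $f_\xi=\g\psi(\xi)^T\g a\in V$. The pairs $(\chi,\xi)$ with $P(\chi,\xi)=0$ can be parametrized by $(\chi,\omega)$ or by $(u,\xi)$. The change of variables is $\sigma=s+\Theta(u,\omega)$, which preserves the measure. By~\eqref{eq:kernel},~\eqref{eq:Z} and Fubini's theorem, for a.e.\ $\xi$ and each $j<k$, the function
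\[
u\mapsto(\partial_s^jf_\xi)\big(u,\sigma-\Theta(u,\omega)\big)
\]
vanishes a.e.\ on $\{u:(u,\sigma-\Theta(u,\omega))\in E\}$. By Lemma~\ref{lem:basic}~i), so do its derivatives up to order $k+1-j$.

Apply Fubini's theorem again and remove a null set from $E$. For each $\chi_0\in E$, all these derivatives now vanish at $u_0$ for a.e.\ $\omega$, where $\xi=(\omega,s_0+\Theta(u_0,\omega))$. In the coordinates $(u,P_\omega)$, this says that the Taylor polynomial of order $k+1$ of $f_\xi$ at $\chi_0$ is divisible by $P_\omega^k$. Its coefficient of $P_\omega^k$ is $\partial_s^kf_\xi(\chi_0)/k!$. By~\eqref{eq:kernel} and the choice of $E$, this is nonzero for a set of $\omega$ of positive measure.
\end{proof}

\subsection{Counting derivatives}
\label{sec:count}

We now bound $\dim V$ from below by exhibiting independent Taylor polynomials. We will repeatedly use that a polynomial map, or an analytic map on a connected manifold, has the same linear span on a set of positive measure as on its whole domain.

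\begin{lemma}\label{lem:countS}
In case (S), the space of Proposition~\ref{prop:smooth} satisfies $\dim V\ge\binom{n+3}{2}$.
\end{lemma}
\begin{proof}
In coordinates centered at $\chi_0\in E$, we have $P_\omega=s+\g z^T\g p$. The $k$th powers of these linear forms span all forms of degree $k$ in $n+1$ variables. So every such form is the Taylor polynomial of order $k$ at $\chi_0$ of an element of $V$. If $k\ge3$, this gives $\dim V\ge\binom{n+k}{k}\ge\binom{n+3}{3}\ge\binom{n+3}{2}$.

Let $k=2$. We claim that $\g a,\partial_1\g a,\dots,\partial_{n+1}\g a$ are linearly independent at some point of $E$. Otherwise, Lemma~\ref{lem:basic}~ii) gives $C^1$ coefficients, never all zero, with $c_0\g a+\sum_{i\ge1}c_i\partial_i\g a=\g 0$ on a subset of $E$ of positive measure. As $\g a\ne\g 0$, some $c_i$ with $i\ge1$ is nonzero at each point of this subset. By Lemma~\ref{lem:basic}~i), the identity can be differentiated in $s$ at some point $\chi_0$ of the subset. Every $f\in V$ with zero value and gradient at $\chi_0$ then satisfies
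\[
\sum_{i\ge1}c_i(\chi_0)\,\partial_s\partial_if(\chi_0)=0 .
\]
This is impossible, since the Hessian of such an $f$ can be prescribed freely.

At the point given by the claim, $V$ realizes every Taylor polynomial of order two in $n+1$ variables. These form a space of dimension $\binom{n+3}{2}$.
\end{proof}

For case (Q), we prove a slightly more general statement, which will also serve in Section~\ref{sec:copies}. For $\chi=(t,\g z,s)\in\R^{n+2}$ and $\g v\in\R^n$, set
\[
\ell_{\g v}(\chi)=s+2\g v^T\g z+\|\g v\|^2t,\qquad\g y_{\g v}(\chi)=\g z+t\g v .
\]

\begin{lemma}\label{lem:countQ}
Let $2\le d_s\le n$, with no further assumption on $n$. For $(\g\Pi,\g v)\in\Gr\times\R^n$, let $P_{\g\Pi,\g v}=\ell_{\g v}+Q_{\g\Pi,\g v}+o(\|\chi\|^2)$ be smooth near the origin. Assume that the quadratic forms $Q_{\g\Pi,\g v}$ satisfy, for some $c_{\g v}\ne0$,
\begin{equation}\label{eq:shear}
Q_{\g\Pi,\g v}-Q_{\g\Pi',\g v}=c_{\g v}\,\g y_{\g v}^T(\g\Pi-\g\Pi')\g y_{\g v}\qquad\text{on the hyperplane }\ell_{\g v}=0 .
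\end{equation}
Let $k\ge1$ and let $V$ be a vector space of $C^{k+1}$ functions near the origin, not all zero at the origin. Suppose that, for all $(\g\Pi,\g v)$ in a set of positive measure, some element of $V$ vanishes to order $k$ along $P_{\g\Pi,\g v}$ at the origin. Then $\dim V\ge\binom{n+3}{2}$.
\end{lemma}
\begin{proof}
The Taylor polynomials of order $k$ of the elements of $V$ include the span of all the $\ell_{\g v}^k$, and one polynomial with a nonzero constant term. The dimension of this span is that of the span of the coefficients of $\ell_{\g v}^k$ as functions of $\g v$. Up to constants, these coefficients are the $\g v^\alpha\|\g v\|^{2j}$ with $|\alpha|+j\le k$.

If $k\ge2$, they include the monomials of degree at most two, the $v_i\|\g v\|^2$ and $\|\g v\|^4$. Hence $\dim V\ge1+\binom{n+2}{2}+n+1=\binom{n+3}{2}$.

Now let $k=1$. Then $V$ realizes all the Taylor polynomials of order one, which account for $n+3$ dimensions. Let $V_2$ be the space of quadratic Taylor terms of the elements of $V$ with zero value and gradient at the origin. It suffices to show that
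\begin{equation}\label{eq:V2}
\dim V_2\ge\binom{n+2}{2}-1 .
\end{equation}

\emph{Traceless forms.} The hyperplane $\ell_{\g v}=0$ consists of the points $t\,\g r_{\g v}+\g e_{\g v}(\g y)$, where
\[
\g r_{\g v}=(1,-\g v,\|\g v\|^2),\qquad\g e_{\g v}(\g y)=(0,\g y,-2\g v^T\g y),
\]
and $\g y_{\g v}=\g y$ at such a point. Let $\rho_{\g v}$ be the restriction of $V_2$ to this hyperplane. It is a linear map into the quadratic forms in $(t,\g y)$, and it depends polynomially on $\g v$.

By Fubini's theorem, there is a set of $\g v$ of positive measure for each of which the hypothesis holds on a set of $\g\Pi$ of positive measure. Fix such a $\g v$, and scale the corresponding functions so that their linear term is $\ell_{\g v}$. Their quadratic terms then equal $Q_{\g\Pi,\g v}$ on $\ell_{\g v}=0$. By~\eqref{eq:shear}, subtracting two of them shows that $\g y^T(\g\Pi-\g\Pi')\g y$ lies in the image of $\rho_{\g v}$.

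These differences span all traceless symmetric matrices. Indeed, if $\g S$ is symmetric and $\tr(\g S\g\Pi)$ is constant on a set of positive measure, it is constant on $\Gr$. All sums of $d_s-1$ eigenvalues of $\g S$ are then equal, and $1\le d_s-1\le n-1$ forces $\g S$ to be a multiple of $\g I$.

So, for $\g v$ in a set of positive measure, $\rho_{\g v}$ has the same rank as the map $(B,\g S)\mapsto\rho_{\g v}(B)-\g y^T\g S\g y$, where $\g S$ ranges over the traceless symmetric matrices. Choose $\g v_0$ in this set at which both ranks are maximal. Near $\g v_0$, they are constant and equal. For each traceless $\g S$, there is therefore a smooth map $\g v\mapsto B_{\g v}\in V_2$ near $\g v_0$ with $\rho_{\g v}(B_{\g v})=\g y^T\g S\g y$. Viewing $B_{\g v}$ as a symmetric bilinear form and dropping the subscripts, this reads
\begin{equation}\label{eq:B}
B(\g r,\g r)=0,\qquad B(\g r,\g e(\g y))=0,\qquad B(\g e(\g y),\g e(\g y'))=\g y^T\g S\g y'.
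\end{equation}

\emph{The remaining $n+1$ dimensions.} Let $\partial_{\g w}$ be the derivative with respect to $\g v$ in the direction $\g w$. All derivatives of $B$ belong to $V_2$. With $\g o=(0,\g 0,1)$, we have $\partial_{\g w}\g r=-\g e(\g w)$ and $\partial_{\g w}\g e(\g y)=-2(\g w^T\g y)\g o$. Differentiating the first two identities of~\eqref{eq:B} gives
\begin{equation}\label{eq:dB}
(\partial_{\g w}B)(\g r,\g r)=0,\qquad(\partial_{\g w}B)(\g r,\g e(\g y))=\g y^T\big(\g S+2B(\g r,\g o)\g I\big)\g w .
\end{equation}
At $\g v_0$, the vectors $(\g S+2B(\g r,\g o)\g I)\g w$ span $\R^n$ as $\g S$ and $\g w$ vary. Otherwise, a nonzero vector orthogonal to all of them would be an eigenvector of every traceless $\g S$, which is impossible for $n\ge2$. Differentiating the first identity of~\eqref{eq:dB} once more gives
\[
(\partial_{\g y}\partial_{\g w}B)(\g r,\g r)=2(\partial_{\g w}B)(\g r,\g e(\g y)),
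\]
which is nonzero for a suitable choice of $\g S$, $\g w$ and $\g y$.

The image of $\rho_{\g v_0}$ thus contains a form with a nonzero $t^2$ term, forms with no $t^2$ term and arbitrary terms in $t\g y$, and all traceless forms in $\g y$ alone. Its dimension is at least $1+n+\binom{n+1}{2}-1=\binom{n+2}{2}-1$, which proves~\eqref{eq:V2}.
\end{proof}

We can now solve Problem~\ref{pb:lifting} for large $d$.

\begin{theorem}\label{thm:main}
There is an absolute constant $d_0$ such that, for all $d\ge d_0$ and all $d_s\in\{1,\dots,d-1\}$,
\[
m^S(d,d_s)=\frac{d(d+1)}{2}\qquad\text{and}\qquad m^R(d)=\frac{(d+1)(d+2)}{2}.
\]
\end{theorem}
\begin{proof}
Take $n=d-2$ for subspace estimation and $n=d-1$ for regression. By Lemmas~\ref{lem:upper} and~\ref{lem:reduction}, it suffices to show that $K$ has sign-rank at least $\binom{n+3}{2}$ when $n\ge n_0$. Suppose that its sign-rank $m$ is smaller. Then $m\le n^2$, and Proposition~\ref{prop:smooth} gives a space $V$ with $\dim V\le m$. In case (S), this contradicts Lemma~\ref{lem:countS}.

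In case (Q), center the coordinates at a point $(t_0,\g z_0,s_0)\in E$ and set
\[
\g v=\g\Pi(\g p-\g z_0)/t_0+\g\Pi^\perp\g p .
\]
The map $(\g\Pi,\g p)\mapsto(\g\Pi,\g v)$ is a diffeomorphism of $\Gr\times\R^n$. Expanding~\eqref{eq:theta} gives
\[
P_\omega=\ell_{\g v}-t_0^{-1}\,\g y_{\g v}^T\g\Pi\g y_{\g v}+\O(\|\chi\|^3).
\]
Hence~\eqref{eq:shear} holds, and Lemma~\ref{lem:countQ} gives the contradiction.
\end{proof}

\paragraph{Remark} A data set with no lifting of dimension $D-1$ keeps this property when points are added. It also keeps it under small perturbations, because only finitely many strict inequalities are involved. Such data sets therefore exist in general position for all large $N$. On them, the enumeration of \citet{Lauer18} runs through $\Omega(N^{D-1})$ subsets whichever lifting of fixed dimension it is given. The constant $d_0$ comes from Lemma~\ref{lem:nonflat}. We have not optimized it, and the estimates above allow $d_0=10^6$.

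\section{Liftings with several vectors per point}
\label{sec:copies}

The regression algorithm of \citet{Lauer18} escapes Theorem~\ref{thm:main} by reading the status of a point from two signs. We now ask whether this device can replace the Veronese map in subspace estimation. We allow any number of signs and any rule for combining them, but the maps are now fixed in advance.

\begin{definition}[$q$-fold lifting]
A $q$-fold lifting of dimension $m$ is a list of maps $\g\phi_1,\dots,\g\phi_q:\R^d\to\R^m$ with the following property. For every finite data set and every model $L$, there is an $\g h\in\R^m$ such that no inlier has the same sign vector $(\sign\g h^T\g\phi_j(\g x))_{j\le q}$ as an outlier.
\end{definition}

For hyperplanes and lines, $q=2$ and $m=d+1$ suffice. Let $\g b$ be a unit normal or a unit direction, and take $\g h=(\g b,1)$. For hyperplanes, lift $\g x$ to $(\pm\g x,-1)$. For lines, lift it to $(\pm\g x,-\sqrt{\|\g x\|^2-1})$ if $\|\g x\|>1$, and to two copies of $(\g 0,1)$ otherwise. We show that nothing is gained in the other cases, under a mild assumption that covers piecewise analytic maps such as these.

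\begin{assumption}\label{ass:analytic}
The maps $\g\phi_1,\dots,\g\phi_q$ are real-analytic on some open ball $O\subset\{\g x:\|\g x\|>1\}$.
\end{assumption}

\begin{theorem}\label{thm:copies}
Let $d\ge4$, $2\le d_s\le d-2$ and $q\ge1$. Under Assumption~\ref{ass:analytic}, every $q$-fold lifting has dimension at least $d(d+1)/2$.
\end{theorem}
\begin{proof}
Let $V_j$ be the space of functions $\g h^T\g\phi_j$ on $O$, so that $\dim V_j\le m$. Let $P_L=\dist(\cdot,L)^2-1$ and let $H_L$ be the analytic hypersurface $\{\g x\in O:P_L(\g x)=0\}$.

\emph{Selecting one of the maps.} Fix $L$ with $H_L\ne\emptyset$. Take a dense sequence in $O\setminus H_L$, and let $\g h_N$ be a valid vector for its first $N$ points. Along a subsequence, for each $j$, either all the functions $\g h_N^T\g\phi_j$ are identically zero on $O$, or their normalizations converge in $V_j$ to some $f_j\ne0$.

At every point of $H_L$, one of the limits $f_j$ vanishes. Otherwise, the sign vector would be constant on a fixed neighborhood of this point for all large $N$, although this neighborhood contains both inliers and outliers of the sequence. By analyticity, on each connected component of $H_L$, some $f_j$ vanishes identically. Near this component, $f_j=P_L^kg$ for some $k\ge1$ and some analytic $g$ that is nonzero a.e.\ on the component.

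Now consider the manifold of pairs $(\g x,L)$ with $\g x\in H_L$. Its projections to $L$ and to $\g x$ are submersions, since $0<\dist(\g x,L)<\|\g x\|$. Let $F_{j,k}$ be the set of pairs for which some element of $V_j$ vanishes to order $k$ along $P_L$ at $\g x$. This is a Borel set, because it is defined by the solvability of a linear system that depends continuously on the pair. We have just shown that the $F_{j,k}$ cover almost all pairs, so one of them has positive measure.

By Fubini's theorem, there is an $\g x_0\in O$ such that $(\g x_0,L)\in F_{j,k}$ for a set of positive measure among the $L$ with $P_L(\g x_0)=0$. The common zeros of $V_j$ form a null set, so we can take $\g x_0$ outside it.

\emph{Coordinates at $\g x_0$.} Let $n=d-2$, $\g e_0=\g x_0/\|\g x_0\|$ and $\cos\theta=1/\|\g x_0\|$ with $\theta\in(0,\pi/2)$. The subspaces at distance $1$ from $\g x_0$ are the $L=\R\g b\oplus L'$, where $\g b=\sin\theta\,\g e_0-\cos\theta\,\g\zeta$ for a unit vector $\g\zeta\perp\g e_0$, and $L'\subset\{\g e_0,\g\zeta\}^\perp$ has dimension $d_s-1$. For $\g\Delta=r\g e_0+\g w$ with $\g w\perp\g e_0$,
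\begin{equation}\label{eq:exact}
P_L(\g x_0+\g\Delta)=2\sin\theta\,(r\cot\theta+\g\zeta^T\g w)+\|\g\Delta\|^2-(\g b^T\g\Delta)^2-\|\g\Pi_{L'}\g w\|^2 .
\end{equation}
Identify $\g e_0^\perp$ with $\R^n\times\R$, write $\g w=(\g z,w')$, and use the stereographic parametrization $\g\zeta=(2\g v,\|\g v\|^2-1)/(1+\|\g v\|^2)$. With $t=r\cot\theta+w'$ and $s=r\cot\theta-w'$, the triple $(t,\g z,s)$ is a system of linear coordinates for $\g\Delta$, and
\[
(1+\|\g v\|^2)(r\cot\theta+\g\zeta^T\g w)=\ell_{\g v}.
\]
The vectors $\g\tau_i=\frac12(1+\|\g v\|^2)\,\partial\g\zeta/\partial v_i$ form an orthonormal basis of $\{\g e_0,\g\zeta\}^\perp$. Differentiating the last identity in $v_i$ shows that $\g\tau_i^T\g w=z_i+tv_i$ when $\ell_{\g v}=0$.

Let $\g\Pi\in\Gr$ be the matrix of $\g\Pi_{L'}$ in this basis. The pairs $(\g\Pi,\g v)$ parametrize all these subspaces $L$ except for a null set. On $\ell_{\g v}=0$, the last term of~\eqref{eq:exact} is $-\g y_{\g v}^T\g\Pi\g y_{\g v}$, and the other terms do not depend on $\g\Pi$. After division by $2\sin\theta/(1+\|\g v\|^2)$, the functions $P_L$ therefore satisfy~\eqref{eq:shear}. Lemma~\ref{lem:countQ} gives $m\ge\dim V_j\ge\binom{n+3}{2}=d(d+1)/2$.
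\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We determined how far the reduction of robust estimation to linear classification can be improved. In high dimension, a better lifting lowers the exponent of the subspace algorithm of \citet{Lauer18} by exactly one, even when the lifting is adapted to the data. With several vectors per point and fixed analytic maps, the exponent drops to $d$ for lines and hyperplanes and stays at $d(d+1)/2-1$ for all other subspaces. Since there are only $\O(N^{d_s(d-d_s)})$ inlier sets and $d_s(d-d_s)\le d^2/4$, about half of this exponent, or more, is the price of linearization.

Three questions remain open. Theorem~\ref{thm:main} is proved only for large $d$, and its constant is far beyond the dimensions in which exact algorithms are practical. Its data sets come from a compactness argument, which gives no bound on their size. Finally, neither theorem covers liftings that both depend on the data and use several vectors per point.

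\end{document}
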